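# Cancellation and the Transference Principle for Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The transference principle of Elbrächter, Perekrestenko, Grohs, and Bölcskei converts $M$-term approximation rates in a dictionary into approximation rates for deep ReLU networks, provided that the coefficients grow polynomially in $M$. Donoho's original definition imposes no such bound, and the effect of this difference was left open. We show that for general dictionaries the bound can be relaxed to quasi-polynomial growth and no further. Beyond this threshold, an explicit Gabor frame with a smooth, compactly supported window optimally represents function classes whose effective network approximation rate is zero. For Gabor dictionaries with Gaussian or spline windows, and for affine spline dictionaries with integer dilations, the bound can be dropped altogether. The main ingredient concerns $M$-term exponential sums on a polytope in $\mathbb R^d$ with exponents of size at most $\Lambda$. Whatever its coefficients, every such sum is approximated to relative error $\varepsilon$ by a network with $M\operatorname{polylog}(M\Lambda/\varepsilon)$ nonzero weights, all of modulus at most $1$. Dropping the bound is a strict improvement. For the Gaussian window on an interval, it raises the guaranteed rate on suitable classes from at most $1/2$ to any prescribed integer.

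## I. Introduction

Approximation results for deep networks are often obtained by imitation. One takes a dictionary that approximates a function class well, builds a small network for each dictionary element, and adds these networks. Elbrächter, Perekrestenko, Grohs, and Bölcskei [1], following [2], turned this procedure into a general *transference principle*: if the dictionary elements can be approximated by ReLU networks of polylogarithmic size, then networks inherit the effective best $M$-term approximation rate of the dictionary. Their Kolmogorov-optimality results all rest on this principle.

The rate that is transferred is not quite the classical one. Donoho [3], [4] and Grohs [5] restrict only which dictionary elements may be used. In [1], the coefficients must also be polynomially bounded in $M$. The authors point out this difference after [1, Def. V.2] and leave its implications open.

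Imitation depends on such a bound. A term with a coefficient of size $B$ has to be imitated with error below $1/B$, at a cost that grows with $\log B$. In a redundant dictionary, however, a sum of norm $1$ can have enormous coefficients. For example, $x^{M-1}$ is the limit, as $h\to0$, of the $M$-term exponential sums $((e^{ihx}-1)/(ih))^{M-1}$. The question is whether such cancellation lets a dictionary outperform networks.

The purpose of this paper is to answer this question. For general dictionaries it does, and the threshold is quasi-polynomial growth of the coefficients (Proposition VI.1 and Theorem VI.2). For the standard Gaussian and spline dictionaries it does not, however large the coefficients are (Theorems IV.1 and V.1). The reason is not that large coefficients are useless in these dictionaries; they can improve the rate by an arbitrarily large factor (Proposition IV.4). Rather, every $M$-term sum can be rewritten, in different atoms, as a sum of nearly the same length with moderate coefficients. Our central result, Theorem III.1, establishes this for exponential sums in any dimension.

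The comparisons between networks and dictionaries in [1], [2], and more recently [6], control the coefficients either directly or through a lower Riesz bound. Large coefficients are a familiar phenomenon for frames [7], and localization of a frame does not suffice for inverse approximation theorems [8]. For univariate sparse Fourier sums, Chen, Kane, Price, and Song [9] obtained representations of size polynomial in $M$ without a frequency gap. Li, Liu, and Moitra [10] obtained nearly linear size in the context of learning such sums. We know of no earlier near-linear bound on a bounded domain that is uniform in the coefficients and holds up to the boundary.

Our method goes back to Kronecker and Peller [11]: the rank of a Hankel operator does not depend on the size of the coefficients in its symbol. Related Schatten class results are due to Rochberg [12] for intervals and to Janson, Peetre, and Rochberg [13] for the Fock space.

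*Outline of the paper.* Section II defines the approximation rates and reduces transference to a re-expansion property. Section III treats exponential sums. Sections IV and V deal with Weyl-Heisenberg and affine dictionaries, respectively. Section VI determines the threshold for general dictionaries. The Appendix contains the network constructions.

*Notation.* We write $\rho(x)=\max\{0,x\}$, and $\log$ is to base $2$. Functions and coefficients may be complex. As in [1], a complex function is approximated by a network with two outputs. A set is *polyhedral* if it is a finite union of compact convex polytopes with nonempty interior. Constants $C,c>0$ may change from line to line. They depend on fixed data such as the dimension, the domain, and the dictionary, but never on $M$, $\Lambda$, $\varepsilon$, or the coefficients.

## II. Setup and stable re-expansion

We use the ReLU networks $\Phi=W_L\circ\rho\circ\dots\circ\rho\circ W_1$ of [1, Def. II.1], where the $W_\ell$ are affine. The depth is $\mathcal L(\Phi)=L$, the connectivity $\mathcal M(\Phi)$ is the number of nonzero weights, and $\mathcal B(\Phi)$ is the largest modulus of a weight.

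Let $\mathcal C\subseteq L^2(\Omega)$ be compact. Its optimal exponent $\gamma^*(\mathcal C)$ is the supremum of all $\gamma$ for which the metric entropy of $\mathcal C$ is $\mathcal O(\varepsilon^{-1/\gamma})$. The rate $\gamma^*_{\mathcal N}(\mathcal C)$ is the supremum of all $\gamma$ for which networks with $\mathcal M(\Phi)\le M$ achieve error $\mathcal O(M^{-\gamma})$ uniformly over $\mathcal C$. The effective rate $\gamma^{*,\mathrm{eff}}_{\mathcal N}(\mathcal C)$ additionally requires $\mathcal L(\Phi)\le\pi(\log M)$ and $\mathcal B(\Phi)\le\pi(M)$ for some polynomial $\pi$.

**Definition II.1.** Let $\mathcal D=(\varphi_i)_{i\in\mathbb N}\subseteq L^2(\Omega)$ and $B:\mathbb N\to[1,\infty]$. We denote by $\gamma_B(\mathcal C,\mathcal D)$ the supremum of all $\gamma\ge0$ for which there is a polynomial $\pi$ with
$$
\sup_{f\in\mathcal C}\ \inf_{\substack{I\subseteq\{1,\dots,\pi(M)\},\ |I|\le M\\ |c_i|\le\pi(M)B(M)}}\Big\|f-\sum_{i\in I}c_i\varphi_i\Big\|_{L^2(\Omega)}\in\mathcal O(M^{-\gamma}).
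$$

The choice $B\equiv1$ gives the rate $\gamma_1$ used in [1], and $B\equiv\infty$ gives Donoho's rate $\gamma_\infty$. By [3], [5],
$$
\gamma_1(\mathcal C,\mathcal D)\le\gamma_B(\mathcal C,\mathcal D)\le\gamma_\infty(\mathcal C,\mathcal D)\le\gamma^*(\mathcal C).\tag{1}
$$

A dictionary is *effectively representable* [1, Def. VII.1] if, for some polynomial $\pi$, each $\varphi_i$ is approximated to within every $\varepsilon\in(0,1/2)$ by a network with $\mathcal M(\Phi)\le\pi(\log\varepsilon^{-1},\log i)$ and $\mathcal B(\Phi)\le\pi(\varepsilon^{-1},i)$. For such dictionaries, the transference principle [1, Thm. VII.2] gives $\gamma^{*,\mathrm{eff}}_{\mathcal N}\ge\gamma_1$. We want to replace $\gamma_1$ by $\gamma_\infty$. The following sums will serve as intermediaries.

**Definition II.2.** Fix integers $K$ and $m$, and let $H\ge2$. An *$(N,H)$-expansion* is a sum of at most $N$ terms
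$$
a\,\mathbb 1_P(x)\,x^\kappa e^{i\xi\cdot x}.
$$
Here $a\in\mathbb C$, $\xi\in\mathbb R^d$, $|a|,|\xi|\le H$, the multi-index $\kappa$ satisfies $|\kappa|\le m$, and $P\subseteq[-H,H]^d$ is an intersection of at most $K$ half-spaces.

In every application $K$ and $m$ are constants. The next lemma is proved in the Appendix.

**Lemma II.3.** *For every $(N,H)$-expansion $F$ and $\varepsilon\in(0,1/2)$, there is a network $\Phi$ with $\|F-\Phi\|_{L^2(\mathbb R^d)}\le\varepsilon$ and*
$$
\mathcal M(\Phi)\le CN\log^3(NH/\varepsilon),\qquad\mathcal L(\Phi)\le C\log^3(NH/\varepsilon),\qquad\mathcal B(\Phi)\le1 .
$$

**Definition II.4.** A dictionary *admits stable re-expansion* if there is a constant $C$ with the following property. Let $n\ge2$ and $\varepsilon\in(0,1/2)$, and let $f$ be a linear combination of $M$ of the first $n$ dictionary elements with $\|f\|_{L^2(\Omega)}\le1$. Then $f$ is within $\varepsilon$, in $L^2(\Omega)$, of an $(N,H)$-expansion with $N\le M\log^C(Mn/\varepsilon)$ and $H\le(Mn/\varepsilon)^C$.

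**Lemma II.5.** *If $\mathcal D$ admits stable re-expansion, then $\gamma^{*,\mathrm{eff}}_{\mathcal N}(\mathcal C)\ge\gamma_\infty(\mathcal C,\mathcal D)$ for every compact $\mathcal C\subseteq L^2(\Omega)$.*

*Proof.* Let $0<\gamma<\gamma_\infty(\mathcal C,\mathcal D)$. Every $f\in\mathcal C$ is within $CM^{-\gamma}$ of a combination $f_M$ of $M$ of the first $\pi(M)$ elements. Since $\mathcal C$ is bounded, $\|f_M\|\le R$ for a constant $R$.

Re-expand $f_M/R$ with $\varepsilon=M^{-\gamma}$, multiply by $R$, and apply Lemma II.3. The resulting network has error $\mathcal O(M^{-\gamma})$, connectivity $M(\log M)^{\mathcal O(1)}$, depth $\mathcal O(\log^3M)$, and weights bounded by $1$. Hence every rate below $\gamma$ is attained. ∎

## III. Approximation of exponential sums

Fix $m\in\mathbb N_0$. For $\Lambda\ge2$, let $\mathcal E(M,\Lambda)$ be the set of functions
$$
f(x)=\sum_{j=1}^Mp_j(x)e^{\lambda_j\cdot x},\qquad\lambda_j\in\mathbb C^d,\quad|\lambda_j|\le\Lambda,
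$$
where the $p_j$ are complex polynomials of degree at most $m$. Nothing is assumed about the size of the $p_j$ or the separation of the $\lambda_j$.

**Theorem III.1.** *Let $\Omega\subseteq\mathbb R^d$ be polyhedral, let $f\in\mathcal E(M,\Lambda)$ satisfy $\|f\|_{L^2(\Omega)}\le1$, and let $\varepsilon\in(0,1/2)$. Put $X=M\Lambda/\varepsilon$. There is an $(N,H)$-expansion $F$, vanishing outside $\Omega$, with*
$$
\|f-F\|_{L^2(\Omega)}\le\varepsilon,\qquad N\le CM\log^{2d}X,\qquad H\le X^C.
$$
*Consequently, there is a network $\Phi$ with $\|f-\Phi\|_{L^2(\Omega)}\le2\varepsilon$ and*
$$
\mathcal M(\Phi)\le CM\log^{2d+3}X,\qquad\mathcal L(\Phi)\le C\log^3X,\qquad\mathcal B(\Phi)\le1 .
$$

The proof has two parts. Polynomial bounds on $f$ and $\nabla f$ allow us to discard a thin boundary layer. A rank argument then handles each of polylogarithmically many interior boxes. Bounds of the first kind are classical [14], [15], and we include short proofs of the versions we need.

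**Lemma III.2.** *Let $\operatorname{Re}\mu_j>0$ for $j=1,\dots,n$, and let $F$ solve $\prod_j(\frac d{dt}+\mu_j)F=0$. With norms taken in $L^2(0,\infty)$,*
$$
|F(0)|^2\le2\sum_j\operatorname{Re}\mu_j\,\|F\|^2,\qquad\|F'\|\le3\sum_j|\mu_j|\,\|F\|.
$$

*Proof.* Let $D$ denote differentiation on the $n$-dimensional solution space, and put $Q=-(D+D^*)$. Integration by parts gives $\langle QF,F\rangle=|F(0)|^2$. Hence $Q\ge0$, and $\operatorname{tr}Q=2\sum_j\operatorname{Re}\mu_j$. This proves the first inequality.

In a suitable orthonormal basis, $D$ is upper triangular with diagonal entries $-\mu_j$. Its strictly upper triangular part equals that of $-Q$, so it has Hilbert-Schmidt norm at most $\operatorname{tr}Q$. Thus $\|D\|\le\max_j|\mu_j|+\operatorname{tr}Q$. ∎

**Lemma III.3.** *Every $f\in\mathcal E(M,\Lambda)$ satisfies $|f|+|\nabla f|\le(M\Lambda)^C\|f\|_{L^2([0,1]^d)}$ on $[0,1]^d$.*

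*Proof.* First let $d=1$. Put $n=(m+1)M$, $T=\Lambda+n\ln(4n)$, and $F(t)=e^{-Tt}f(t)$. Then $F$ solves an equation as in Lemma III.2 with $\operatorname{Re}\mu_j\ge n\ln(4n)$ and $|\mu_j|\le2T$.

On the solution space, the shift by $1/n$ has eigenvalues $e^{-\mu_j/n}$, each of modulus at most $1/(4n)$. The Cayley-Hamilton theorem therefore gives
$$
F(t+1)=\sum_{k=0}^{n-1}a_kF(t+k/n),\qquad\sum_k|a_k|\le\Big(1+\frac1{4n}\Big)^n-1<\frac12 .
$$
It follows that $\|F\|_{L^2(1,\infty)}\le\frac12\|F\|_{L^2(0,\infty)}$, and hence $\|F\|_{L^2(0,\infty)}\le2\|f\|_{L^2(0,1)}$. Applying Lemma III.2 to $F$ and $F'$ yields
$$
|f(0)|+|f'(0)|\le C(nT)^{3/2}\|f\|_{L^2(0,1)}.
$$
For $t_0\in[0,1]$, apply this to $t\mapsto f(t_0\pm t/2)$, choosing the sign so that the argument stays in $[0,1]$. For $d>1$, apply the univariate bound in each variable in turn. ∎

The next lemma uses Schmidt's approximation theorem: if an operator is within $\eta$, in Hilbert-Schmidt norm, of an operator of rank at most $r$, then the squares of its singular values beyond the $r$ largest sum to at most $\eta^2$.

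**Lemma III.4.** *Let $f\in\mathcal E(M,\Lambda)$ satisfy $|f|\le1$ and $|\nabla f|\le1$ on $[0,1]^d$, and let $\eta\in(0,1/2)$. There is a set $S\subseteq\{n\in\mathbb Z^d:|n|\le C\eta^{-2}\}$ with $|S|\le CM\log^d(1/\eta)$, and there are coefficients $|a_n|\le1$, such that*
$$
\Big\|f-\sum_{n\in S}a_ne^{2\pi in\cdot x}\Big\|_{L^2([1/3,2/3]^d)}\le(d+2)\eta .
$$

*Proof.* We first construct a cutoff that is itself an exponential sum. Let $q=\lceil8\ln(1/\eta)\rceil$ and
$$
w(t)=\sum_{q/2<k\le q}\binom qk\sin^{2k}(\pi t)\cos^{2(q-k)}(\pi t).
$$
This is a $1$-periodic trigonometric polynomial of degree at most $q$, with $0\le w\le1$ and $w(0)=0$. Bernstein's inequality gives $|w'|\le2\pi q$. By Hoeffding's inequality, $w\le\eta$ within distance $1/6$ of $\mathbb Z$, and $w\ge1-\eta$ on $[1/3,2/3]$.

Put $v(x)=f(x)\prod_kw(x_k)$. This is an exponential sum with at most $(2q+1)^dM$ terms. Expanding each term of $v(x+y)$ shows that
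$$
v(x+y)=\sum_{i=1}^{r_0}\alpha_i(x)\beta_i(y),\qquad r_0=(m+1)^d(2q+1)^dM,\tag{2}
$$
for suitable continuous functions $\alpha_i,\beta_i$. Let $u$ be the $\mathbb Z^d$-periodic function that equals $v$ on $[0,1]^d$. Since $v$ vanishes on the boundary of the cube, $u$ is Lipschitz, with $|u|\le1$ and $|\nabla u|\le C/\eta$.

Consider the integral operator on $L^2([0,1]^d)$ with kernel $u(x+y)$. It maps $e^{-2\pi in\cdot y}$ to $\hat u(n)e^{2\pi in\cdot x}$. Its singular values are therefore the numbers $|\hat u(n)|$.

Divide $[0,1]^d$ into cubes of side $1/12$, and consider a pair $R,R'$ of them. There are two cases.

- If $R+R'\subseteq k+[0,1]^d$ for some $k\in\mathbb Z^d$, then $u(x+y)=v(x+y-k)$ on $R\times R'$. By (2), this block of the kernel has rank at most $r_0$.
- Otherwise, one of the coordinate intervals of $R+R'$ contains an integer. This interval has length $1/6$, so $|u(x+y)|\le\eta$ on $R\times R'$.

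The operator is thus within $\eta$, in Hilbert-Schmidt norm, of one of rank at most $r=12^{2d}r_0$. By Schmidt's theorem, retaining only the $r$ largest Fourier coefficients of $u$ causes an error of at most $\eta$ in $L^2([0,1]^d)$.

Discarding, in addition, all frequencies with $|n|>\|\nabla u\|_\infty/\eta$ costs at most another $\eta$, by Parseval's identity for $\nabla u$. Finally, $|\hat u(n)|\le1$, and $|u-f|\le d\eta$ on $[1/3,2/3]^d$. ∎

*Proof of Theorem III.1.* Suppose first that $\Omega=[0,1]^d$. By Lemma III.3, $|f|$ and $|\nabla f|$ are at most $A=(M\Lambda)^C$ on $\Omega$.

Take the intervals $[2^{-j-1},2^{-j}]$, $1\le j\le J$, and their reflections about $1/2$. Their $d$-fold products are $(2J)^d$ boxes $Q$ with disjoint interiors. These boxes cover $\Omega$ except for a set of measure at most $d2^{-J}$. The concentric triple $3Q$ of each box lies in $\Omega$.

Pull $f/A$ back from $3Q$ to $[0,1]^d$ by a diagonal affine map. This does not increase the number of terms, the supremum, or the gradient. Lemma III.4 gives a trigonometric sum $F_Q$ with at most $CM\log^d(1/\eta)$ terms and
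$$
\|f-F_Q\|_{L^2(Q)}\le CA\eta|Q|^{1/2}.
$$
Its coefficients are at most $A$ and its frequencies at most $C2^J\eta^{-2}$. For $F=\sum_Q\mathbb 1_QF_Q$ we obtain
$$
\|f-F\|_{L^2(\Omega)}\le CA\eta+A(d2^{-J})^{1/2}.
$$
Choosing $\eta=c\varepsilon/A$ and $J=\lceil2\log(A/(c\varepsilon))\rceil$ proves the claim for the cube. An affine change of variables extends it to parallelepipeds.

A simplex is a finite union of parallelepipeds. Indeed, at each of its points some barycentric coordinate is positive, and a small box in the other $d$ coordinates is a relative neighborhood of that point in the simplex. Compactness gives a finite cover. By triangulation, every polyhedral $\Omega$ is a finite union of parallelepipeds $R_1,R_2,\dots$.

Up to null sets, each $R_i\setminus\bigcup_{l<i}R_l$ is a finite disjoint union of polytopes. Restrict the expansion for $R_i$ to these polytopes and sum over $i$. This changes the bounds only by constants. The statement about networks follows from Lemma II.3. ∎

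**Remark III.5.** The linear dependence on $M$ is optimal up to a factor $M^{o(1)}$. Trigonometric sums attain the optimal exponent of Sobolev balls on $[0,1]$. A connectivity bound $M^{1-\delta}\operatorname{polylog}X$, at the same depth and weight magnitude, would therefore contradict the inequality $\gamma^{*,\mathrm{eff}}_{\mathcal N}\le\gamma^*$ of [1, Thm. VI.4].

## IV. Weyl-Heisenberg dictionaries

The Gabor dictionary $\mathcal G(g,\alpha,\beta,\Omega)$ consists of the functions $e^{2\pi i\xi\cdot t}g(t-x)$, $(x,\xi)\in\alpha\mathbb Z^d\times\beta\mathbb Z^d$, restricted to $\Omega$. We order the lattice points in shells as in [1, Sec. IX]. The index of an element and the number $2+|x|+|\xi|$ are then polynomially bounded in terms of each other.

We call $g$ *piecewise exponential* if it is a finite linear combination of functions $\mathbb 1_Q(t)t^\kappa e^{\lambda\cdot t}$, where $Q$ is a compact axis-parallel box and $\lambda\in\mathbb C^d$. Examples are tensor-product B-splines and the rectangular, sine, Hann, Hamming, and Blackman windows.

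**Theorem IV.1.** *Let $\Omega$ be polyhedral or equal to $\mathbb R^d$, let $\alpha,\beta>0$, and let $g$ be either the Gaussian $e^{-|t|^2}$ or piecewise exponential. Then $\mathcal G=\mathcal G(g,\alpha,\beta,\Omega)$ admits stable re-expansion. Hence*
$$
\gamma^{*,\mathrm{eff}}_{\mathcal N}(\mathcal C)\ge\gamma_\infty(\mathcal C,\mathcal G)
$$
*for every compact $\mathcal C\subseteq L^2(\Omega)$. In particular, networks attain the optimal exponent of every class that $\mathcal G$ represents optimally in Donoho's sense.*

The Gaussian on $\mathbb R^d$ needs a separate argument. For $z=(x,\xi)$, let $\phi_z$ be the function $e^{2\pi i\xi\cdot t}e^{-|t-x|^2}$ normalized in $L^2(\mathbb R^d)$. Direct computation gives $|\langle\phi_z,\phi_{z'}\rangle|\le e^{-|z-z'|^2/2}$. The sparsity assertion in the following lemma is a discrete form of the Hankel theory in [13]. We also need a bound on the locations.

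**Lemma IV.2.** *Let $f=\sum_{j=1}^Mc_j\phi_{w_j}$ with $|w_j|\le\Lambda$ and $\|f\|_{L^2(\mathbb R^d)}\le1$, and let $\varepsilon\in(0,1/2)$. Then $f$ is within $\varepsilon$ of a sum $\sum_{z\in Z}a_z\phi_z$ with $|Z|\le CM\log^{2d}(1/\varepsilon)$, $|a_z|\le1$, and $|z|\le C(\Lambda+M)/\varepsilon$.*

*Proof.* Let $n=\lceil C_0\log^{1/2}(1/\varepsilon)\rceil$, with $C_0$ a large constant, and put
$$
Sf=n^{-2d}\sum_{z\in n^{-1}\mathbb Z^{2d}}\langle f,\phi_z\rangle\phi_z .
$$
Janssen's representation [16, Sec. 7.2] writes $S$ as a sum of time-frequency shifts by $z\in n\mathbb Z^{2d}$, with coefficients of modulus $|\langle\phi_0,\phi_z\rangle|$. The term $z=0$ is the identity. Hence $\|S-I\|\le Ce^{-n^2/2}\le\varepsilon/3$. Deleting from $Sf$ the terms indexed by a set $Y$ causes an error of at most $2n^{-d}(\sum_{z\in Y}|\langle f,\phi_z\rangle|^2)^{1/2}$. We delete two sets of terms.

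*Step 1: Small terms.* The orthogonal substitution $(s,t)\mapsto((s+t)/\sqrt2,(s-t)/\sqrt2)$ maps $\phi_a\otimes\phi_b$ to $\phi_{(a+b)/\sqrt2}\otimes\phi_{(a-b)/\sqrt2}$. Therefore
$$
\langle f,\phi_{(y+y')/2}\rangle\langle\phi_0,\phi_{(y-y')/2}\rangle=\sum_{j=1}^Mc_j\langle\phi_{w_j/\sqrt2},\phi_{y/\sqrt2}\rangle\langle\phi_{w_j/\sqrt2},\phi_{y'/\sqrt2}\rangle .
$$
Let $y,y'$ range over one coset of $n\mathbb Z^{2d}$. The left-hand side is then a matrix of rank at most $M$, with diagonal entries $\langle f,\phi_y\rangle$.

By Schur's test, the functions $\phi_z$ on any coset of $n\mathbb Z^{2d}$ have Bessel bound at most $C$. Summing first over pairs with $y-y'=v$ fixed, we see that the off-diagonal part has squared Hilbert-Schmidt norm at most
$$
C\sum_{v\in n\mathbb Z^{2d}\setminus\{0\}}e^{-|v|^2/4}\le Ce^{-n^2/4}.
$$
By Schmidt's theorem, the squares of all but the $M$ largest diagonal entries sum to at most $Ce^{-n^2/4}$. The lattice $n^{-1}\mathbb Z^{2d}$ consists of $n^{4d}$ such cosets. We can thus delete all but $n^{4d}M$ terms, with error at most $Cn^de^{-n^2/8}\le\varepsilon/3$.

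*Step 2: Distant terms.* The operator $\mathsf a_k=t_k+\frac12\partial_k$ satisfies
$$
\mathsf a_k\phi_z=(x_k+\pi i\xi_k)\phi_z,\qquad\|\mathsf a_k^*u\|^2=\|\mathsf a_ku\|^2+\|u\|^2 .
$$
Let $A$ be its restriction to the span of the $\phi_{w_j}$. On this space, $\|A^*u\|^2\le\|Au\|^2+\|u\|^2$. Choose an orthonormal basis in which $A$ is upper triangular. Summing the last inequality over the first $j$ basis vectors gives $\sum_{i\le j<l}|A_{il}|^2\le j$. The strictly upper triangular part of $A$ therefore has Hilbert-Schmidt norm at most $M$, so $\|A\|\le C\Lambda+M$. Consequently,
$$
n^{-2d}\sum_z|z|^2|\langle f,\phi_z\rangle|^2\le\|S\|\sum_k\|\mathsf a_k^*f\|^2\le C(\Lambda+M)^2 .
$$
Deleting the terms with $|z|>C(\Lambda+M)/\varepsilon$ thus costs at most $\varepsilon/3$. ∎

*Proof of Theorem IV.1.* Let $f$ be a combination of $M$ dictionary elements with $|x|+|\xi|\le\Lambda$, and suppose $\|f\|_{L^2(\Omega)}\le1$. By Lemma II.5, it suffices to re-expand $f$.

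*Piecewise exponential windows.* The hyperplanes through the faces of the boxes $Q+\alpha k$, $k\in\mathbb Z^d$, cut $\mathbb R^d$ into cells. Up to translation, there are finitely many cells. Each dictionary element is nonzero on at most $C$ of them.

If $M_Z$ of the participating elements are nonzero on the cell $Z$, then $f$ agrees there with a function in $\mathcal E(CM_Z,C\Lambda)$, and $\sum_ZM_Z\le CM$. Apply Theorem III.1 on each $Z\cap\Omega$ with error $\varepsilon\|f\|_{L^2(Z\cap\Omega)}$. The constants are uniform, since only finitely many domains occur up to translation. The errors add in squares. All relevant cells lie in $[-C\Lambda,C\Lambda]^d$, so the sum of these expansions is as required.

*The Gaussian.* We use the following consequence of Poisson summation. If $T=\mathcal O(\log^{1/2}(1/\eta))$, then $g$ is uniformly within $\eta$, on $[-T,T]^d$, of a trigonometric sum $G$ with $\mathcal O(\log^d(1/\eta))$ terms, bounded coefficients, and frequencies $\mathcal O(\log^{1/2}(1/\eta))$. To obtain $G$, periodize $g$ with period $2T+C\log^{1/2}(1/\eta)$ and truncate the Fourier series.

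Suppose $\Omega$ is polyhedral. Since
$$
e^{2\pi i\xi\cdot t}g(t-x)=e^{-|x|^2}g(t)e^{(2x+2\pi i\xi)\cdot t},
$$
we have $f=gE$ with $E\in\mathcal E(M,C\Lambda)$. As $g$ is bounded below on $\Omega$, also $\|E\|_{L^2(\Omega)}\le C$. With $\eta=c\varepsilon$, the function $f$ is within $\varepsilon/2$ of $GE$. This is an exponential sum with at most $CM\log^d(1/\varepsilon)$ terms, to which Theorem III.1 applies.

If $\Omega=\mathbb R^d$, apply Lemma IV.2 with error $\varepsilon/2$. Restrict each resulting $\phi_z$ to $x+[-T,T]^d$ and replace its Gaussian factor by the corresponding translate of $G$. With $\eta=(\varepsilon/M)^C$ and $T=C\log^{1/2}(1/\eta)$, the additional error is at most $\varepsilon/2$. ∎

**Remark IV.3.** The lattice played no role for the Gaussian. Consider a shallow network with $M$ cosine units, exponential units, or Gaussian radial units of a fixed width, whose inner parameters are polynomially bounded and whose outer weights are arbitrary. On a polyhedral domain, it is approximated to polynomially small relative error by a ReLU network with $M(\log M)^{\mathcal O(1)}$ weights of modulus at most $1$.

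We next show that Theorem IV.1 is a strict improvement on [1, Thm. IX.4]. We use that the unit ball of the Sobolev space $W_2^s$ on an interval has optimal exponent $s$ [1, Table 1].

**Proposition IV.4.** *Let $\mathcal G=\mathcal G(e^{-t^2},\frac12,\frac12,[0,1])$ and $s\in\mathbb N$. Put $f_0(t)=-e^{-t^2}\ln(1-e^{-t})$ and*
$$
\mathcal C=\{u+cf_0:\|u\|_{W_2^s([0,1])}\le1,\ |c|\le1\}.
$$
*Then $\gamma_\infty(\mathcal C,\mathcal G)=\gamma^*(\mathcal C)=s$, whereas $\gamma_1(\mathcal C,\mathcal G)\le1/2$.*

*Proof.* The dictionary elements are $e^{-k^2/4}e^{-t^2}e^{(k+i\pi l)t}$, with $k,l\in\mathbb Z$. Extending $e^{t^2}u$ to a $2$-periodic Sobolev function and truncating its Fourier series approximates $u$ at rate $s$.

Next, write $e^{t^2}f_0(t)=\sum_{k\ge1}e^{-kt}/k$. The terms with $k\ge2^J$ have $L^2$-norm $\mathcal O(2^{-J/2})$. On each block $2^j\le k<2^{j+1}$, $j<J$, the weights $1/k$ have total mass at most $1$. By Carathéodory's theorem, they can be replaced by nonnegative weights on at most $J$ integers of the block without changing the moments of order less than $J$.

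The Taylor polynomial of $k\mapsto e^{-kt}$ of degree $J-1$ at the center of $[2^j,2^{j+1}]$ has error at most
$$
(2^{j-1}t)^Je^{-2^jt}/J!\le2^{-J}
$$
on that interval. Thus $J^2$ dictionary elements with $|k|\le2^J$ approximate $f_0$ with error $\mathcal O(2^{-J/2})$. Taking $J=\lceil2s\log M\rceil$ gives $\gamma_\infty\ge s$. Since $\gamma^*(\mathcal C)\le s$, the first assertion follows from (1).

Suppose now that $f_0$ has $M$-term approximations $f_M$ with polynomially bounded coefficients and error $\mathcal O(M^{-\gamma})$, where $1/2<\gamma\le1$. Write $f_{2^{j+1}}-f_{2^j}=e^{-t^2}E_j$. Because of the factor $e^{-k^2/4}$, the terms of $E_j$ with $|k|>C_1j$ contribute at most $2^{-j}$ on $[0,1]$, for a suitable constant $C_1$. The sum $\tilde E_j$ of the remaining terms satisfies
$$
\|\tilde E_j\|_{L^2(0,1)}\le C2^{-j\gamma},\qquad|\tilde E_j(t)|\le2^{Cj}e^{C_1jt}\quad(t\ge0).
$$
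For $t_0\in[0,1/2]$, let $F(t)=e^{-C_2jt}\tilde E_j(t_0+t)$. If $C_2$ is large, the first bound on $[0,1/2]$ and the second on $[1/2,\infty)$ give $\|F\|_{L^2(0,\infty)}\le C2^{-j\gamma}$.

Since $F$ has at most $3\cdot2^j$ terms, Lemma III.2 yields $|\tilde E_j(t_0)|\le C(j2^j)^{1/2}2^{-j\gamma}$. This is summable in $j$. Hence $f_0$ is essentially bounded on $[0,1/2]$, which is false. ∎

## V. Affine dictionaries

An affine dictionary on $\Omega=[0,1]^d$ consists of functions $|\det A|^{1/2}g_s(Ax-\delta e)$, with $e\in\mathbb Z^d$ and finitely many generators $g_s$. We call it an *affine spline dictionary* if the following conditions hold.

- Each generator is a finite sum of polynomials multiplied by indicators of polytopes with rational vertices.
- The matrices $A$ have integer entries, and $\delta$ is rational.
- The entries of $A$ and $e$ are polynomially bounded in the index of the element.

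This includes spline wavelets, their oversampled versions, and shearlet systems with spline generators and integer scaling and shear matrices.

**Theorem V.1.** *Every affine spline dictionary $\mathcal D$ admits stable re-expansion. Hence $\gamma^{*,\mathrm{eff}}_{\mathcal N}(\mathcal C)\ge\gamma_\infty(\mathcal C,\mathcal D)$ for every compact $\mathcal C\subseteq L^2([0,1]^d)$.*

The proof uses a signed decomposition into cones, in the spirit of Lawrence [17]. The cones are chosen so that each coefficient can be read off from jumps of the function.

*Proof.* Let $f$ be a combination of $M$ of the first $n$ elements with $\|f\|_{L^2(\Omega)}\le1$, extended by zero. Then $f$ is a sum of $\mathcal O(M)$ terms $p\mathbb 1_P$. Each $p$ has bounded degree, and each $P\subseteq\Omega$ is defined by boundedly many inequalities with integer coefficients of size $n^{\mathcal O(1)}$.

A *triangular cone* is a set
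$$
\Gamma=\{x:x_k>\ell_k(x_1,\dots,x_{k-1})\text{ for }k=1,\dots,d\},
$$
where the $\ell_k$ are affine. Write $x=(x',x_d)$. For a full-dimensional polytope $P$ we have, almost everywhere,
$$
\mathbb 1_P(x)=\sum_G\pm\,\mathbb 1_{\{x_d>\ell_G(x')\}}\,\mathbb 1_{G'}(x').
$$
Here $G$ runs over the nonvertical facets, $G$ lies in the graph of $\ell_G$, and $G'$ is the projection of $G$. The sign is positive for lower facets and negative for upper facets.

Apply the same identity to each $G'$, and continue by induction on the dimension. After collecting equal cones, we obtain
$$
f=\sum_\Gamma q_\Gamma\mathbb 1_\Gamma\quad\text{almost everywhere},\tag{3}
$$
with $\mathcal O(M)$ distinct triangular cones and polynomials $q_\Gamma$ of bounded degree. The cones are defined by inequalities with integer coefficients of size $n^{\mathcal O(1)}$. It remains to bound the $q_\Gamma$.

Consider the arrangement of all hyperplanes bounding these cones or $\Omega$. On each open cell, the right-hand side of (3) is a polynomial. This polynomial vanishes if the cell lies outside $\Omega$. A cell inside $\Omega$ has rational vertices with denominators $n^{\mathcal O(1)}$. It therefore contains a simplex of volume $n^{-\mathcal O(1)}$, and hence a ball of radius $n^{-\mathcal O(1)}$. Since $\|f\|_{L^2(\Omega)}\le1$, every cell polynomial has coefficients of size $n^{\mathcal O(1)}$.

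Fix a cone $\Gamma=(\ell_1,\dots,\ell_d)$. For $\sigma\in\{\pm1\}^d$ and $t>0$, define $x^\sigma$ recursively by
$$
x^\sigma_k=\ell_k(x^\sigma_1,\dots,x^\sigma_{k-1})+\sigma_kt^k .
$$
If $\ell'_k\ne\ell_k$, then $(\ell_k-\ell'_k)(x^\sigma_1,\dots,x^\sigma_{k-1})$ is a nonzero polynomial in $t$ of degree less than $k$. For small $t$, the sign of $x^\sigma_k-\ell'_k(x^\sigma_1,\dots,x^\sigma_{k-1})$ is therefore nonzero and independent of $\sigma_k$. In particular, each $x^\sigma$ lies in an open cell.

Let $\Gamma'=(\ell'_1,\dots,\ell'_d)$ be another cone in (3), and let $k$ be the largest index with $\ell'_k\ne\ell_k$. Flipping $\sigma_k$ changes none of the conditions for $x^\sigma\in\Gamma'$. Hence
$$
\sum_\sigma\sigma_1\cdots\sigma_d\,\mathbb 1_{\Gamma'}(x^\sigma)=0,
$$
whereas the same sum equals $1$ for $\Gamma'=\Gamma$. It follows that $q_\Gamma$ is a signed sum of $2^d$ cell polynomials. Restricted to $\Omega$, (3) is thus an $(\mathcal O(M),n^{\mathcal O(1)})$-expansion. Lemma II.5 completes the proof. ∎

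## VI. Impossibility results for general dictionaries

For an arbitrary effectively representable dictionary, imitation still works slightly beyond polynomial growth.

**Proposition VI.1.** *Let $\mathcal D$ be effectively representable and suppose $\log B(M)\le(\log M)^{\mathcal O(1)}$. Then $\gamma^{*,\mathrm{eff}}_{\mathcal N}(\mathcal C)\ge\gamma_B(\mathcal C,\mathcal D)$ for every compact $\mathcal C$.*

*Proof.* Given an $M$-term approximation of rate $\gamma$, approximate each participating element to accuracy $M^{-\gamma-1}/(\pi(M)B(M))$ and multiply by its coefficient. The connectivity, depth, and logarithm of the weight magnitude of each resulting network are polylogarithmic in $M$. Lemma A.1 gives a network for the sum with connectivity $M(\log M)^{\mathcal O(1)}$, polylogarithmic depth, and weights bounded by $1$. ∎

This cannot be improved, even for a Gabor frame with a smooth window. For $\nu>0$ and $0<t<1$, define
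$$
w(t)=\exp\Big(-\frac1t-\frac1{1-t}\Big),\qquad\omega(t)=\exp(t^{-\nu}),\qquad g_\nu(t)=w(t)\big(2+\cos\omega(t)\big),
$$
and set $g_\nu=0$ elsewhere. The window is continuous. It is $C^\infty$ when $\nu<1$, since $e^{-1/t}$ then suppresses every derivative of $\cos\omega$.

Let $\Omega$ be $[0,1]$ or $\mathbb R$, and let $\mathcal G_\nu=\mathcal G(g_\nu,\frac12,\frac12,\Omega)$. The sum $\sum_kg_\nu(t-k/2)^2$ is bounded above and below by positive constants, so $\mathcal G_\nu$ is a frame [18]. By Lemma A.2, the window satisfies the hypothesis of [1, Thm. IX.3]. Hence $\mathcal G_\nu$ is effectively representable.

**Theorem VI.2.** *Let $\nu>0$ and $s\in\mathbb N$.*

*(i) If $\log\log B(M)/\log\log M\to\infty$, there is a compact convex class $\mathcal C\subseteq L^2(\Omega)$ with*
$$
\gamma_B(\mathcal C,\mathcal G_\nu)=\gamma^*(\mathcal C)=s\qquad\text{and}\qquad\gamma^{*,\mathrm{eff}}_{\mathcal N}(\mathcal C)=0 .
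$$

*(ii) There is a compact convex class $\mathcal C\subseteq L^2(\Omega)$ with*
$$
\gamma_\infty(\mathcal C,\mathcal G_\nu)=\gamma^*(\mathcal C)=s\qquad\text{and}\qquad\gamma^*_{\mathcal N}(\mathcal C)\le(3s+5)/\nu .
$$

For large $\nu$, part (ii) shows that transference fails even for networks of unrestricted depth and weight magnitude.

The idea of the proof is as follows. Networks can ignore the oscillations of $g_\nu$ near $0$, because their amplitude is tiny. A trigonometric polynomial with large coefficients amplifies them.

*Proof. Step 1: Amplification.* For $k\ge4$, let $p_k(t)=(1-\frac12\sin\pi t)^k$ and $A_k=\max_{(0,1)}wp_k$. By symmetry, the maximum is attained at a point $t_k\le1/2$. On $(0,1/2]$ we have
$$
e^{-2-1/t-\pi kt}\le w(t)p_k(t)\le e^{-1/t-kt}.
$$
Evaluating the lower bound at $t=k^{-1/2}$ gives $A_k\ge e^{-6\sqrt k}$. The upper bound then gives
$$
\frac1{6\sqrt k}\le t_k\le\frac6{\sqrt k}.
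$$
The function $h_k=g_\nu p_k/A_k$ satisfies $0\le h_k\le3$. It is a combination of the dictionary elements $e^{i\pi lt}g_\nu(t)$, $|l|\le k$, with coefficients at most $(3/2)^ke^{6\sqrt k}\le e^{7k}$.

Let $(b_j)_{j\ge2}$ be positive numbers with
$$
\sum_j2^jb_j<\infty,\qquad\log(1/b_j)\le2^{o(j)},\tag{4}
$$
and put $f=\sum_jb_jh_{2^j}$.

*Step 2: A lower bound for piecewise affine functions.* Let $c_0=7^{-\nu}/2$. We claim that, for large $j$ and $k=2^j$, every piecewise affine function $\Phi$ with at most $\exp(c_0k^{\nu/2})$ pieces satisfies
$$
\|f-\Phi\|_{L^2(0,1)}\ge\tfrac13\,b_j^{3/2}\,2^{-j}.\tag{5}
$$

Write $f=(2+\cos\omega)F$, where $F=\sum_ib_i\,wp_{2^i}/A_{2^i}$. Then $F(t_k)\ge b_j$. The logarithmic derivative of $wp_{2^i}$ is at most $t^{-2}+(1-t)^{-2}+\pi2^i$ in modulus. By (4), $|F'|\le Ck$ on the interval
$$
I=[t_k,\ t_k+b_j/k^2]\subseteq\Big[\frac1{6\sqrt k},\frac7{\sqrt k}\Big].
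$$
Thus $|F-F(t_k)|\le Cb_j/k$ on $I$.

Cut $I$ at the points where $\omega\in2\pi\mathbb Z$. For large $k$ we have $|\omega'|\ge2\pi\exp(2c_0k^{\nu/2})$ on $I$, so each subinterval has length at most $\exp(-2c_0k^{\nu/2})$. The logarithmic derivative of $\omega'$ is $\mathcal O(k^{(\nu+1)/2})$. Hence $\omega'$ is constant up to a factor $1+o(1)$ on each subinterval.

Let $Y$ be a subinterval covering a full period. After rescaling $Y$ to $[0,1]$, the function $\cos\omega$ is uniformly within $o(1)$ of $\cos2\pi t$. The latter has $L^2$-distance $1/\sqrt2$ from the affine functions. Therefore, if $\Phi$ is affine on $Y$,
$$
\|f-\Phi\|_{L^2(Y)}\ge\tfrac12b_j|Y|^{1/2}.
$$
The two incomplete periods and the periods containing a breakpoint of $\Phi$ have total length at most $3\exp(-c_0k^{\nu/2})$. By (4), this is at most $|I|/2$ for large $j$. Summing over the other periods proves (5).

*Step 3: The class.* Let $\mathcal U$ be the set of real $2$-periodic functions with $W_2^s$-norm at most $1$, and put
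$$
\mathcal C=\{g_\nu u+cf:u\in\mathcal U,\ c\in[-1,1]\}.
$$
This class is compact and convex, and it contains $f$. Since $g_\nu$ is bounded below on $[1/4,3/4]$, we have $\gamma^*(\mathcal C)\le s$. Truncating the Fourier series of $u$ at $|l|\le M/4$ approximates $g_\nu u$ with error $\mathcal O(M^{-s})$ and bounded coefficients. By (1), the dictionary rate and $\gamma^*(\mathcal C)$ both equal $s$ once $f$ is approximated at rate $s$ by the same elements.

*Step 4: Proof of (i).* For large $M$, put
$$
J(M)=\big\lfloor\log\min\{\tfrac17\ln B(M),\ M/8\}\big\rfloor .
$$
Then $J(M)/\log\log M\to\infty$. Let $M_j$ be the largest $M$ with $J(M)\le j$, and set $M_j=2$ if there is none. Then $\log\log M_j=o(j)$, so the numbers $b_j=2^{-j^2}M_j^{-s}$ satisfy (4).

The partial sum $\sum_{j\le J(M)}b_jh_{2^j}$ uses only elements with $|l|\le M/8$, and its coefficients are at most $CB(M)$. Its error is at most $3M^{-s}$, because $M_j\ge M$ for $j>J(M)$. Thus $\gamma_B(\mathcal C,\mathcal G_\nu)=s$.

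Each output of a network with connectivity at most $M$ and depth $L\le\pi(\log M)$ has at most $(2M)^L$ affine pieces, by [19] (see [1, Lemma XI.2]). We may therefore apply (5) to the real part, with $j=\lceil C\log\log M\rceil$ and $C$ depending on $\pi$. By (4), the error is at least
$$
2^{-(\log M)^{o(1)}}=M^{-o(1)}.
$$
Hence $\gamma^{*,\mathrm{eff}}_{\mathcal N}(\mathcal C)=0$.

*Step 5: Proof of (ii).* Take $b_j=2^{-j(s+1)}$. Truncating the series for $f$ at $2^j\le M/8$ shows that $\gamma_\infty(\mathcal C,\mathcal G_\nu)=s$.

In a network of connectivity at most $M$, at most $M$ neurons have a nonzero incoming edge. Each activation pattern corresponds to an interval, so there are at most $2^M$ pieces. Thus (5) applies with some $j$ satisfying $2^j\le CM^{2/\nu}$. The error is at least $cM^{-(3s+5)/\nu}$. ∎

Two questions remain open. We do not know whether Theorem III.1 holds on curved domains such as the ball, where polylogarithmically many boxes no longer suffice. We also do not know the optimal power of the logarithm.

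## Appendix A: Auxiliary neural network constructions

We use the composition, depth extension, and parallelization rules of [1, Sec. II and App. A], together with the following results from [1]. Each provides a network of bounded width with weights bounded by $1$.

- **(N1)** [1, Lemma A.1]. Multiplication by a constant $a\ge2$ is realized exactly with depth $\mathcal O(\log a)$.
- **(N2)** [1, Prop. III.3]. The product on $[-D,D]^2$ is approximated uniformly to within $\eta$ with depth $\mathcal O(\log\lceil D\rceil+\log\eta^{-1})$.
- **(N3)** [1, Cor. III.9]. The function $\cos(ax-b)$ is approximated uniformly on $[-D,D]$ to within $\eta$ with depth $\mathcal O(\log^2\eta^{-1}+\log\lceil aD+|b|\rceil)$.
- **(N4)** [1, Lemma A.6]. Suppose $0\le a$, $b-a\ge2$, and $|h^{(n)}|\le n!$ on $[a,b]$ for all $n\ge0$. Then $h$ is approximated uniformly to within $\eta$ with depth $\mathcal O((b-a)(\log^2\eta^{-1}+\log b))$.

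**Lemma A.1.** *Let $\Phi_1,\dots,\Phi_N$ be networks with at most two outputs, connectivity and depth at most $S$, and weights bounded by $B\ge2$. Their sum is realized by a network with connectivity $\mathcal O(NS\log B)$, depth $\mathcal O(S\log B)$, and weights bounded by $1$.*

*Proof.* In a network of depth $L$, divide the $\ell$-th matrix by $B$ and the $\ell$-th bias by $B^\ell$. By positive homogeneity of $\rho$, this divides the output by $B^L$. Restore that factor using (N1). Extend all networks by identity layers to a common larger depth, and add their outputs. ∎

*Proof of Lemma II.3.* Put $X=NH/\varepsilon$ and $\eta=X^{-C_1}$, with $C_1$ a large constant. The real and imaginary parts of each term have the form $\mathbb 1_Pu$, where
$$
u(x)=ax^\kappa\cos(\xi\cdot x-\theta),\qquad|a|\le H,\quad|\theta|\le\pi .
$$
By (N2) and (N3), there is a network $U$ with connectivity $\mathcal O(\log^2X)$ and weights $X^{\mathcal O(1)}$ such that $|U-u|\le\eta$ on $[-H,H]^d$.

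We may assume that $P$ is nonempty. Write $P=\{x:v_i\cdot x\le b_i\text{ for all }i\}$ with boundedly many inequalities, $|v_i|=1$, and $|b_i|\le\sqrt d\,H$. The function
$$
\tau(x)=(H^{m+1}+1)\,\eta^{-1}\rho\big(\min_i(b_i-v_i\cdot x)\big)
$$
is realized by a network of constant size. Consider
$$
\min\{\rho(U),\tau\}-\min\{\rho(-U),\tau\}.
$$
It vanishes outside $P$ and equals $U$ at all points of $P$ at distance at least $\eta$ from $\partial P$. On the rest of $P$, a set of measure $\mathcal O(H^{d-1}\eta)$, it is bounded by $H^{m+1}+1$. For large $C_1$, its $L^2(\mathbb R^d)$-distance from $\mathbb 1_Pu$ is therefore at most $\varepsilon/(2N)$. Lemma A.1 completes the proof. ∎

**Lemma A.2.** *For every $\nu>0$ and $\varepsilon\in(0,1/2)$, the window $g_\nu$ is approximated uniformly on $\mathbb R$ to within $\varepsilon$ by a network whose connectivity and weight magnitude are polylogarithmic in $1/\varepsilon$.*

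*Proof.* Let $\delta=1/\ln(12/\varepsilon)$. Outside $(\delta,1-\delta)$ we have $0\le g_\nu\le\varepsilon/4$. After clipping the input, it suffices to approximate $g_\nu$ on $[\delta,1-\delta]$ to within $\varepsilon/2$.

On the strip $\delta/2\le\operatorname{Re}z\le1-\delta/2$, the functions $w$ and $\omega$ are holomorphic, with $|w|\le1$ and $|\omega|\le A:=\exp((2/\delta)^\nu)$. By Cauchy's estimates, the functions $y\mapsto w(\delta y/2)$ and $y\mapsto\omega(\delta y/2)/A$ satisfy the hypothesis of (N4) on $[2,2/\delta-2]$.

Approximate both to accuracy $c\varepsilon/A$. Compose the second with the network (N3) for $\cos(A\,\cdot)$ on $[-2,2]$, add $2$, and multiply by the first using (N2). As $1/\delta$ and $\log A$ are polylogarithmic in $1/\varepsilon$, the resulting network has the claimed size. ∎

## References

[1] D. Elbrächter, D. Perekrestenko, P. Grohs, and H. Bölcskei, "Deep neural network approximation theory," *IEEE Trans. Inf. Theory*, vol. 67, 2021. arXiv:1901.02220.

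[2] H. Bölcskei, P. Grohs, G. Kutyniok, and P. Petersen, "Optimal approximation with sparsely connected deep neural networks," *SIAM J. Math. Data Sci.*, vol. 1, 2019.

[3] D. L. Donoho, "Unconditional bases are optimal bases for data compression and for statistical estimation," *Appl. Comput. Harmon. Anal.*, vol. 1, 1993.

[4] D. L. Donoho, "Unconditional bases and bit-level compression," *Appl. Comput. Harmon. Anal.*, vol. 3, 1996.

[5] P. Grohs, "Optimally sparse data representations," in *Harmonic and Applied Analysis*. Birkhäuser, 2015.

[6] D. Elbrächter and P. Petersen, "Compositional approximation can strictly outperform superpositional approximation," arXiv:2606.08727, 2026.

[7] B. Adcock and D. Huybrechs, "Frames and numerical approximation," *SIAM Rev.*, vol. 61, 2019.

[8] R. Gribonval and M. Nielsen, "On a problem of Gröchenig about nonlinear approximation with localized frames," *J. Fourier Anal. Appl.*, vol. 10, 2004.

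[9] X. Chen, D. M. Kane, E. Price, and Z. Song, "Fourier-sparse interpolation without a frequency gap," in *Proc. IEEE FOCS*, 2016.

[10] J. Li, A. Liu, and A. Moitra, "Sparsification for sums of exponentials and its algorithmic applications," preprint, 2021.

[11] V. V. Peller, *Hankel Operators and Their Applications*. Springer, 2003.

[12] R. Rochberg, "Toeplitz and Hankel operators on the Paley-Wiener space," *Integral Equations Operator Theory*, vol. 10, 1987.

[13] S. Janson, J. Peetre, and R. Rochberg, "Hankel forms and the Fock space," *Rev. Mat. Iberoamericana*, vol. 3, 1987.

[14] P. Borwein, T. Erdélyi, and J. Zhang, "Müntz systems and orthogonal Müntz-Legendre polynomials," *Trans. Amer. Math. Soc.*, vol. 342, 1994.

[15] T. Erdélyi, "Inequalities for exponential sums," *Sb. Math.*, vol. 208, 2017.

[16] K. Gröchenig, *Foundations of Time-Frequency Analysis*. Birkhäuser, 2001.

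[17] J. Lawrence, "Polytope volume computation," *Math. Comp.*, vol. 57, 1991.

[18] I. Daubechies, A. Grossmann, and Y. Meyer, "Painless nonorthogonal expansions," *J. Math. Phys.*, vol. 27, 1986.

[19] M. Telgarsky, "Representation benefits of deep feedforward networks," arXiv:1509.08101, 2015.
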